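# GENIUS Under Epistasis: Minimax Limits for Mendelian Randomization with Many Weak Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** GENIUS and GENIUS-MAWII estimate a causal effect from invalid genetic instruments by using the dependence of the exposure's variance on genotype. Interactions among the variants (epistasis) can imitate or conceal that dependence, and we determine what this costs. Suppose that $m$ independent common variants act on the exposure and the outcome through interactions of order at most a fixed $d$. Suppose also that the traits have bounded eighth moments and that the identification strength at sample size $n$ is $\mu^2\le n/(\log n)^{d+3}$. For every $m$, the minimax root mean squared error for a bounded causal effect is then of order $\min(1,\nu^{-1}+\sqrt m\,\nu^{-2})$, where $\nu^2=\mu^2\min(1,n/m^{d-1})$. The lower bound holds even with known genotype frequencies, and an explicit estimator attains it without knowing them. We also construct violations of the additive model that no diagnostic can detect.

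*Keywords:* Causal inference; gene–gene interaction; heteroscedasticity; many weak moments; minimax lower bound; pleiotropy

## 1 Introduction

### 1.1 Epistasis as a challenge in Mendelian randomization

In Mendelian randomization (MR), single nucleotide polymorphisms (SNPs) serve as instrumental variables (IVs) for the effect of an exposure on an outcome. Many SNPs are invalid IVs because they also affect the outcome directly. The GENIUS strategy (Lewbel, 2012; Tchetgen Tchetgen et al., 2021) allows all of them to be invalid, provided that the variance of the exposure depends on the genotype. Ye et al. (2024) developed it into GENIUS-MAWII, an estimator for a growing number of weak IVs.

GENIUS identifies the effect whatever the form of the genetic effects on the two traits. GENIUS-MAWII, however, is analyzed under linear models for those effects. The difference matters, because a trait's variance can differ between the genotypes of a SNP for two reasons. The SNP may interact with the environment, or it may interact with other SNPs (Paré et al., 2010). The first mechanism can supply the heteroscedasticity that GENIUS needs. Interactions among the instruments are instead part of the conditional mean, and they may be pleiotropic. A reliable estimator has to separate the two.

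Ye et al. (2024, Section 4) suggest adding interaction terms to the fitted models. They state that consistency persists with $o(n^{1/2})$ regressors and asymptotic normality with $o(n^{1/3})$. For all interactions of order $d$ among $m$ SNPs, this allows $m=o(n^{1/(2d)})$ and $m=o(n^{1/(3d)})$, respectively. We ask how far any method can go beyond these ranges.

### 1.2 Prior work

The first relevant strand of work concerns many weak moments. With identification strength $\mu^2$, Newey and Windmeijer (2009) obtain the rate $1/\mu$ for the continuous updating estimator when $m=O(\mu^2)$. In linear models with valid IVs, the boundary for consistency is $\mu^2\asymp\sqrt m$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Wang et al. (2025) extend the theory of Ye et al. (2024) to general first-step estimators, which must converge faster than $m^{-1/2}$ for valid inference. Sun et al. (2022) combine identification by heteroscedasticity with machine learning of the nuisance functions. Zhang et al. (2025) use SNP interactions as instruments, whereas here the interactions may themselves affect the outcome directly.

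The second strand concerns variances when the mean is hard to estimate. Second-order U-statistics estimate quadratic functionals of a $p$-dimensional regression with variance $O(1/n+p/n^2)$ when the design distribution is known (Robins et al., 2008; Dicker, 2014). Under smoothness assumptions, lower bounds are obtained by letting a random mean imitate noise (Wang et al., 2008; Robins et al., 2009; Kotekal and Kundu, 2023). Aronow and Lopatto (2026) and Dobriban et al. (2026) give recent results for rough designs.

We use both ideas, but neither directly gives the answer here. The variance bound with $p\asymp m^d$ loses a factor $m$ in its second term. The lower-bound constructions use perturbations with small supports, which an interaction model of fixed order does not contain.

### 1.3 Our contributions

We work with independent SNPs whose genotype probabilities are bounded away from zero, traits with bounded eighth moments, a fixed interaction order $d$, and no covariates.

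Our main result is that, for $\mu^2\le n/(\log n)^{d+3}$, epistasis reduces the usable identification strength from $\mu^2$ to
$$\nu^2=\mu^2\min\left(1,\frac{n}{m^{d-1}}\right).$$
Theorem 1 is a lower bound for all estimators, and Theorem 2 attains it up to a constant factor. In the regime of Ye et al. (2024), where $\mu\to\infty$ and $m=O(\mu^2)$, the rate $1/\mu$ therefore survives if and only if $m^{d-1}=O(n)$. Thus the mean models may contain as many as a constant times $nm$ coefficients, and no more. For $d\ge2$, the boundary for consistency approaches $m=n^{4/(2d-1)}$ as identification approaches full strength. The rate for $d=1$ has the form familiar from linear IV models. To our knowledge, its dependence on $d$ has not been determined before.

Theorem 3 shows that the difficulty cannot be avoided by checking the additive model on the data. It also covers strong identification, $\mu^2\asymp n$.

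Section 2 gives the model. Sections 3, 4 and 5 present the lower bound, the estimator and the result on diagnosis, and Section 6 discusses limitations. Complete proofs are in the supplement that follows the references.

## 2 The GENIUS model with interactions

We observe $n$ independent copies of $(\boldsymbol Z,A,Y)$. Here $\boldsymbol Z=(Z_1,\dots,Z_m)^T\in\{0,1,2\}^m$ is the genotype, $A$ is the exposure and $Y$ is the outcome. The structural equations of Ye et al. (2024) are
$$E(Y\mid A,U,\boldsymbol Z)=\beta A+\alpha(\boldsymbol Z)+\xi_y(U),\qquad E(A\mid U,\boldsymbol Z)=\gamma(\boldsymbol Z)+\xi_a(U),\tag{1}$$
where the unmeasured confounder $U$ is independent of $\boldsymbol Z$. We center $\xi_a$ and $\xi_y$. Then $E(A\mid\boldsymbol Z)=\gamma$ and $E(Y\mid\boldsymbol Z)=\Gamma:=\beta\gamma+\alpha$.

Under (1), $\mathrm{Cov}(A,Y-\beta A\mid\boldsymbol Z)$ equals the constant $\mathrm{Cov}\{\xi_a(U),\xi_y(U)\}$. Hence
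$$H=\beta G,\quad\text{where}\quad G=\mathrm{Cov}\{\boldsymbol Z,\mathrm{Var}(A\mid\boldsymbol Z)\},\quad H=\mathrm{Cov}\{\boldsymbol Z,\mathrm{Cov}(A,Y\mid\boldsymbol Z)\}.\tag{2}$$
This identifies $\beta$ whenever $G\neq0$.

Let $\mathcal F_d$ be the linear span of the functions of $\boldsymbol z$ that depend on at most $d$ coordinates. Its dimension is of order $m^d$.

**Assumption 1 (genotypes).** The SNPs are independent, and $p_j(g):=P(Z_j=g)\ge\pi_0>0$ for all $j$ and $g\in\{0,1,2\}$.

**Assumption 2 (traits).** Model (1) holds with $\gamma,\alpha\in\mathcal F_d$ and $|\beta|\le1$. Moreover, $E(A^8)+E(Y^8)\le M$ and $n\|G\|^2\ge\mu^2$.

Write $\mathcal M_d(\mu)$ for the set of laws satisfying both assumptions. The conditional variances are otherwise unrestricted. Ye et al. (2024) measure strength by $nG^T\Omega^{-1}G$, where $\Omega$ is the covariance of their moment function. Under their eigenvalue conditions on $\Omega$, this has the same order as $n\|G\|^2$.

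Constants $c,C,n_0$ depend only on $(d,\pi_0,M)$ and may change between occurrences. In the lower bounds we take $M$ larger than a constant depending on $(d,\pi_0)$, which amounts to a choice of units. Define
$$N=\min\left(n,\frac{n^2}{m^{d-1}}\right),\qquad \nu^2=\frac{N\mu^2}{n},\qquad \rho=\min\left(1,\ \frac1\nu+\frac{\sqrt m}{\nu^2}\right).\tag{3}$$

## 3 Minimax lower bound

**Theorem 1.** *Let $d\ge1$, $n\ge n_0$, $m\ge1$ and $0<\mu^2\le n/(\log n)^{d+3}$. Fix any genotype distribution satisfying Assumption 1. Every estimator $\tilde\beta$, including one that uses this distribution, satisfies*
$$\sup_P\,P\big(|\tilde\beta-\beta|\ge c\rho\big)\ge\frac14,$$
*where the supremum is over the laws in $\mathcal M_d(\mu)$ with that genotype distribution.*

The laws used in the proof also satisfy $nG^T\Omega^{-1}G\asymp\mu^2$. The bound extends to any larger model, such as one that permits linkage disequilibrium.

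We outline the construction. Split the SNPs into two blocks. Let $\ell$ be a small random additive score on the first block, and let $W$ be a random interaction of order $d-1$ on the second. Consider a trait with conditional mean $(1+\ell)W\in\mathcal F_d$. Since $W$ is unknown, this mean resembles noise with variance proportional to $(1+\ell)^2$. We choose the true noise so that its heteroscedasticity cancels this apparent heteroscedasticity.

A single individual then carries essentially no information about $G$. Information comes from comparing individuals, and each pair contributes an amount of order $m^{-(d-1)}$. This explains the effective sample size $N$. Rotating the trait against an independent homoscedastic trait by an angle $\theta$ produces model (1) with $\beta=\tan\theta$.

The proof has to overcome two difficulties. First, the reference distribution is itself a mixture over $W$, so the observations are dependent. Lemma S3 bounds all terms of the likelihood expansion at once by a complex Gaussian integral. Second, when $\nu^2\gg\sqrt m$ the heteroscedasticity is detectable, so the two hypotheses cannot both be close to a homoscedastic null. Lemma S4 shows that a likelihood ratio as large as $e^\Lambda$ still prevents estimation of the angle to better than order $(1+\Lambda)^{-1/2}$.

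## 4 Estimation with many interacting invalid IVs

The $j$th coordinate of $G$ is $\mathrm{Cov}(Z_j,A^2)-\mathrm{Cov}(Z_j,\gamma^2)$. Interactions of order exactly $d$ that do not involve SNP $j$ contribute equally to its three genotype groups, so they cancel from the second term. Within a group, all the other terms have order at most $d-1$. Our estimator corrects only for these.

Split the sample into two halves. In each half take three disjoint parts of size $n'=\lfloor n/6\rfloor$. From the first part compute the means $\bar Z_j$, and from the second the genotype counts $n_j(g)$. Set
$$r_j(g)=\frac{n'+1}{n_j(g)+1},\qquad \delta_j(\boldsymbol z,\boldsymbol z')=r_j(z_j)\,1\{z_j=z_j'\},$$
$$T_j(\boldsymbol z,\boldsymbol z')=(z_j-\bar Z_j)\,\delta_j(\boldsymbol z,\boldsymbol z')\sum_{S\not\ni j,\ |S|\le d-1}\ \prod_{k\in S}\{\delta_k(\boldsymbol z,\boldsymbol z')-1\}.\tag{4}$$
With $i,i'$ running over the third part, let
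$$\hat H_j=\frac1{n'}\sum_i(Z_{ij}-\bar Z_j)A_iY_i-\frac1{n'(n'-1)}\sum_{i\ne i'}A_iY_{i'}\,T_j(\boldsymbol Z_i,\boldsymbol Z_{i'}).\tag{5}$$
Define $\hat G_j$ in the same way with $A$ in place of $Y$. Using superscripts for the two halves, the estimator is
$$\hat\beta=\frac{\hat G^{(1)T}\hat H^{(2)}}{\hat G^{(1)T}\hat G^{(2)}},\tag{6}$$
truncated to $[-1,1]$, and set to zero if the denominator vanishes. The ratio is a split-sample IV estimator in the sense of Angrist and Krueger (1995). The sums in (4) are built from elementary symmetric polynomials, so $\hat\beta$ can be computed in $O(dmn^2)$ operations.

**Theorem 2.** *For all $d\ge1$, $n\ge12$, $m\ge1$, $\mu>0$ and $P\in\mathcal M_d(\mu)$,*
$$E_P(\hat\beta-\beta)^2\le C\rho^2.$$

The estimator uses $d$, but not $\mu$, $M$ or the genotype frequencies. Combining the two theorems with (3) gives the following.

**Corollary 1.** *Fix $d$, and let $m$ and $\mu$ depend on $n$ with $0<\mu^2\le n/(\log n)^{d+3}$. The minimax root mean squared error over $\mathcal M_d(\mu)$ is of order $\rho$. In particular:*

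*(a) A uniformly consistent estimator exists if and only if $\nu^2/\sqrt m\to\infty$.*

*(b) If $\mu\to\infty$, the rate $1/\mu$ is attainable if and only if $m=O(\mu^2)$ and $m^{d-1}=O(n)$.*

*(c) If $m\asymp n^a$ and $\mu^2\asymp n^b$ with $0<b<1$, uniform consistency is possible if and only if*
$$a<\min\left\{2b,\ \frac{2(1+b)}{2d-1}\right\}.$$

Table 1 compares these limits with the earlier sufficient conditions. Pairwise epistasis does not change the rate when $m\le n$. Three-way epistasis changes it as soon as $m\gg\sqrt n$.

**Table 1.** Limiting exponent $a$ in $m\asymp n^a$ as $b\uparrow1$, under Assumptions 1–2. The results of Ye et al. (2024) also allow dependent SNPs and give a normal limit.

| Interaction order $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Rate $1/\mu$: Ye et al. (2024) | 1/3 | 1/6 | 1/9 | 1/12 | 1/15 |
| Rate $1/\mu$: exact limit | 1 | 1 | 1/2 | 1/3 | 1/4 |
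| Consistency: Ye et al. (2024) | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 |
| Consistency: exact limit | 2 | 4/3 | 4/5 | 4/7 | 4/9 |

## 5 Limits of diagnosis

Ye et al. (2024) recommend an F-statistic, an overidentification test and a residual plot. One might hope to pay the price in Theorem 1 only when such checks raise a warning. The next result rules this out. We write $\mathrm{TV}$ for total variation distance.

**Theorem 3.** *Let $d\ge2$, $m\ge2d$ and $0<\mu^2\le cn$, and fix a genotype distribution satisfying Assumption 1. There is a law $P_0\in\mathcal M_1(\mu)$ with $\gamma=\alpha=0$, causal effect $0$ and $n\|G\|^2=\mu^2$ that has the following property. For each $\beta\in(0,1]$ there is a prior $\Pi$ on laws in $\mathcal M_d(\mu)$ with causal effect $\beta$ such that*
$$\mathrm{TV}\Big(P_0^{\otimes n},\int P^{\otimes n}\,d\Pi(P)\Big)\le C\beta\mu\sqrt{\frac n{m^{d-1}}}+e^{-m/6}.\tag{7}$$

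For example, take $m\asymp n^{3/10}$, $\mu^2=n^{2/5}$, $d=6$ and $\beta=1$. The law $P_0$ has linear means, $m^3/n\to0$ and $\mu^2/m\to\infty$, which is the regime for which GENIUS-MAWII is designed. Yet (7) tends to zero. Every estimate, test and plot therefore behaves asymptotically the same under $P_0$, where the effect is $0$, as under a mixture of laws with effect $1$.

Theorem 3 has two further consequences. First, suppose that a confidence interval has coverage at least $0.95$ over $\mathcal M_d(\mu)$ and that $m\ge18$. Choose $\beta=c\min\{1,\mu^{-1}(m^{d-1}/n)^{1/2}\}$ so that (7) is at most $0.1$. Under $P_0$ the interval contains both $0$ and $\beta$ with probability at least $0.8$. It must therefore be this long even at a law with no epistasis.

Second, suppose that $\gamma$ and $\alpha$ are left unspecified, as in the identification theory. If $m\ge n^\epsilon$ for some $\epsilon>0$, choosing $d>1+2/\epsilon$ shows that no estimator is uniformly consistent, even when $\mu^2=cn$.

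## 6 Discussion

For independent common SNPs and $\mu^2\le n/(\log n)^{d+3}$, we have found the minimax rate of heteroscedasticity-based MR under interactions of any fixed order. The cost of epistasis is governed by the number of interactions that involve a given SNP, which is of order $m^{d-1}$. There is no cost in rate until that number exceeds the sample size.

Several questions remain open. For $n/(\log n)^{d+3}<\mu^2\le cn$, Theorems 2 and 3 still apply, but we do not claim that $\rho$ is the exact rate throughout that range. The upper bound uses independence of the SNPs, and unknown linkage disequilibrium may make the problem harder. We have not derived a limiting distribution for (6). Finally, our constants grow quickly with $d$ and $1/\pi_0$, so the results describe orders of magnitude and do not give numerical cutoffs for a particular study.

---

# Supplement

## S1 Notation and standard facts

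We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. The standard normal density is $\phi$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $m$, $\mu$ and the genotype distribution.

We use two published inequalities.

*Hypercontractivity* (O'Donnell, 2014, Chapter 10). On a finite product probability space whose coordinate probabilities are all at least $\pi_0$, every $f\in\mathcal F_k$ satisfies
$$\|f\|_q\le(q/\pi_0)^{k/2}\|f\|_2,\qquad q\ge2.\tag{S1}$$

*Matrix Chernoff inequality* (Tropp, 2015, Theorem 5.1.1). Independent positive semidefinite $D\times D$ matrices $X_i$ with $\|X_i\|\le b$ satisfy
$$E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_iEX_i\Big\|+b\log D.\tag{S2}$$

For $w\sim N(0,I_D)$, the identity $Ee^{\|w\|^2/4}=2^{D/2}$ gives
$$P(\|w\|^2>4D)\le e^{-D/2},\qquad E\big[e^{\|w\|^2/8};\ \|w\|^2>4D\big]\le(2/e)^{D/2}.\tag{S3}$$

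Let $x_j=(z_j-EZ_j)/\mathrm{sd}(Z_j)$. Then $|x_j|\le\pi_0^{-1/2}$ and $2\pi_0\le\mathrm{Var}(Z_j)\le1$. The first $m_1=\lceil m/2\rceil$ SNPs form block 1 and the rest form block 2. Put $D=\binom{\lfloor m/2\rfloor}{d-1}$. If $D\ge1$, then $D\asymp m^{d-1}$, and we define
$$\Phi(\boldsymbol z)=D^{-1/2}\Big(\prod_{j\in S}x_j\Big)_S\in\mathbb R^D,\qquad k(\boldsymbol z)=\|\Phi(\boldsymbol z)\|^2,$$
where $S$ ranges over the $(d-1)$-subsets of block 2. Let $K$ be the $n\times n$ matrix with entries $\Phi(\boldsymbol Z_i)^T\Phi(\boldsymbol Z_{i'})$, and let $K^\circ$ be $K$ with its diagonal set to zero. By independence of the SNPs,
$$E\Phi\Phi^T=I/D,\qquad Ek=1,\qquad k\le C,\qquad E\|K^\circ\|_F^2\le n^2/D.\tag{S4}$$

## S2 Proof of Theorem 1

### S2.1 Construction

We may assume $m\le n^2$. Indeed, $\rho=1$ for all $m\ge n^2$, and SNPs beyond the first $n^2$ can be made independent of the traits.

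We treat two cases together.

* **Case I: $D\ge n$.** Here $d\ge2$ and $N\asymp n^2/D$. Let $W=w^T\Phi$, $W'=w'^T\Phi$ and $W''=w''^T\Phi$. Under the prior, $w,w',w''$ are independent $N(0,I_D)$.
* **Case II: $D<n$.** Here $N\asymp n$. Set $W=W'=W''=0$, and redefine $K=0$ and $k\equiv1$. Conditions on $w,w',w''$ below are then vacuous.

Under the prior, $u$ is uniform on $\{\pm m_1^{-1/2}\}^{m_1}$ and independent of the other parameters. Let $x=(x_1,\dots,x_{m_1})^T$ and
$$\ell(\boldsymbol z)=\lambda u^Tx,\qquad \lambda=\frac{4\mu}{\sqrt{\pi_0n}}\le C(\log n)^{-(d+3)/2}.$$

The noise density we would like to use is
$$f_{\boldsymbol z}^*(e)=\phi(e)\big[1+\ell\{We-k(e^2-1)\}\big],$$
with $\ell,W,k$ evaluated at $\boldsymbol z$. It can be negative, so we modify it while keeping its mean exactly. Let $R^2=12\log n$, let $g\sim N(0,1)$, and define
$$h_1(e)=\frac{e\,1\{|e|\le R\}}{E[g^2\,1\{|g|\le R\}]},\qquad h_2(e)=\min(e^2,R^2)-E\min(g^2,R^2).$$
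Put $b=|\ell|(|W|+k)$ and $\mathcal G=\{\boldsymbol z:b(\boldsymbol z)\le1/(4R^2)\}$, and set
$$f_{\boldsymbol z}(e)=\begin{cases}\phi(e)\big[1+\ell\{Wh_1(e)-kh_2(e)\}\big],&\boldsymbol z\in\mathcal G,\\ \phi(e-\ell W),&\boldsymbol z\notin\mathcal G.\end{cases}$$
For large $n$ we have $|h_1|,|h_2|\le R^2$. So $f_{\boldsymbol z}$ is a probability density, and on $\mathcal G$ it lies between $3\phi/4$ and $5\phi/4$.

Given $\boldsymbol Z$, draw $\varepsilon\sim f_{\boldsymbol Z}$ and independent standard normals $\varepsilon',U$. For $\theta\in[0,\pi/4]$ define
$$V=W(\boldsymbol Z)+\varepsilon,\qquad \tilde A=\frac{V+W'(\boldsymbol Z)+\varepsilon'}{\sqrt2},\qquad \tilde Y=W''(\boldsymbol Z)+U,$$
$$A=\tilde A\cos\theta-\tilde Y\sin\theta,\qquad Y=\tilde A\sin\theta+\tilde Y\cos\theta.\tag{S5}$$
The parameters $u,w,w',w''$ are drawn once. Given them, the $n$ observations are independent.

### S2.2 Lemmas

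**Lemma S1.** *Let $n\ge n_0$. If $\|w\|^2\le4D$, then $P(\boldsymbol Z\notin\mathcal G)\le n^{-4}$. If also $\|w'\|^2,\|w''\|^2\le4D$, the law (S5) belongs to $\mathcal M_d(\mu)$ with $\beta=\tan\theta$, and $nG^T\Omega^{-1}G\asymp\mu^2$.*

*Proof.* We have $\|W\|_2\le2$. Independence of the blocks and (S1) give $\|b\|_q\le C\lambda q^{d/2}$. With $q=\log n$,
$$P(\boldsymbol Z\notin\mathcal G)\le(4R^2\|b\|_q)^q\le\{C(\log n)^{-1/2}\}^{\log n}\le n^{-4}.$$

The function $h_1$ is odd, $h_2$ is even, and $E\,gh_1(g)=1$. Therefore, for every genotype,
$$E(V\mid\boldsymbol Z)=(1+\ell)W,\qquad \mathrm{Var}(V\mid\boldsymbol Z)=1-(c_R\,\ell k+\ell^2W^2)\,1_{\mathcal G},\tag{S6}$$
where $c_R=E\,g^2h_2(g)\to2$. From (S5),
$$Y=A\tan\theta+\frac{W''+U}{\cos\theta},\qquad E(A\mid U,\boldsymbol Z)=\frac{(1+\ell)W+W'}{\sqrt2}\cos\theta-(W''+U)\sin\theta.$$
Thus (1) holds with $\gamma,\alpha\in\mathcal F_d$. The eighth moments are bounded by (S1) and the form of $f_{\boldsymbol z}$.

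Next, $E(u^Tx\,\ell k)=\lambda$. By (S6), (S1) and Cauchy–Schwarz,
$$\mathrm{Cov}\{u^Tx,\mathrm{Var}(V\mid\boldsymbol Z)\}=-\lambda\{c_R+O(\lambda)+O(n^{-2})\},$$
whose absolute value is at least $\lambda$. Up to an additive constant, $\mathrm{Var}(A\mid\boldsymbol Z)$ equals $\mathrm{Var}(V\mid\boldsymbol Z)$ times $\cos^2(\theta)/2\ge1/4$. Hence $\|G\|\ge\sqrt{2\pi_0}\,\lambda/4\ge\mu/\sqrt n$. Bessel's inequality and (S6) give $\|G\|\le C\lambda$.

Finally, the moment function of Ye et al. (2024) is $(\boldsymbol Z-E\boldsymbol Z)(\Delta-E\Delta)$, where $\Delta=(A-\gamma)\{Y-\Gamma-\beta(A-\gamma)\}$. Here $E(\Delta\mid\boldsymbol Z)$ is constant and $\mathrm{Var}(\Delta\mid\boldsymbol Z)=\mathrm{Var}(\tilde A\mid\boldsymbol Z)+2\tan^2\theta\in[1/2,4]$. So the eigenvalues of $\Omega$ are bounded above and away from zero. ∎

From now on $V=(V_1,\dots,V_n)^T$. Let $\mathcal Z$ denote all the sampled genotypes, and $\mathcal Z_2$ those in block 2. Put $\Sigma=I+K$ and $Q=N(0,\Sigma)$, which depend only on $\mathcal Z_2$. Let $E_0$ denote expectation when $\mathcal Z$ has its true law and $V\mid\mathcal Z\sim Q$.

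Let $L$ be the density with respect to $Q$ of the law of $V$ given $\mathcal Z$, averaged over the prior. Define the signed density $L^*$ in the same way, with $f^*_{\boldsymbol z}$ in place of $f_{\boldsymbol z}$.

**Lemma S2.** $E_0|L-L^*|=o(1)$.

*Proof.* For fixed $(u,w)$, let $\eta=E\int|f_{\boldsymbol Z}-f^*_{\boldsymbol Z}|$. Expanding the $n$-fold product measure shows that $E_0|L-L^*|\le E_{u,w}(e^{n\eta}-1)$.

For $\boldsymbol z\in\mathcal G$, Gaussian tail bounds give
$$\int|f_{\boldsymbol z}-f^*_{\boldsymbol z}|\le b\,\{E|h_1(g)-g|+E|h_2(g)-g^2+1|\}\le b\,n^{-2}.$$
For $\boldsymbol z\notin\mathcal G$, comparing both functions with $\phi$ bounds the integral by $Cb$.

If $\|w\|^2\le4D$, Lemma S1 and Cauchy–Schwarz now give $\eta\le Cn^{-2}$. Otherwise we are in Case I, where $D\ge n$, and
$$n\eta\le Cn\,Eb\le Cn\lambda(1+\|w\|/\sqrt D)\le\|w\|^2/8$$
for large $n$. By (S3), $E_0|L-L^*|\le e^{C/n}-1+(2/e)^{n/2}$. ∎

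**Lemma S3.** *Let $\Lambda=\min(\nu^2,\nu^4/m)$ and $n\ge n_0$. On an event $\mathcal E$ determined by $\mathcal Z_2$, with $P(\mathcal E)\ge19/20$,*
$$E_0(L^{*2}\mid\mathcal Z_2)\le2e^{C\Lambda}.$$

*Proof.* We use the second-moment method for mixtures (Ingster and Suslina, 2003).

*Step 1: expansion.* Condition on $\mathcal Z_2$ and realize $Q$ as the law of $V=\mathbf W+\epsilon$, where $\mathbf W=(W_i)\sim N(0,K)$ and $\epsilon\sim N(0,I)$ are independent. With $k_i=k(\boldsymbol Z_i)$ and $S\subseteq\{1,\dots,n\}$, put
$$\psi_i=W_i\epsilon_i-k_i(\epsilon_i^2-1),\qquad F_S=E\Big(\prod_{i\in S}\psi_i\,\Big|\,V\Big).$$
By the definition of $f^*$,
$$L^*=E_u\sum_SF_S\prod_{i\in S}\ell(\boldsymbol Z_i).$$
Under $E_0$, the block 1 genotypes are independent of $(V,\mathcal Z_2)$. Integrating them out gives
$$E_0(L^{*2}\mid\mathcal Z_2)=E_{u,u'}\sum_S(\lambda^2u^Tu')^{|S|}\,\|F_S\|^2_{L^2(Q)},\tag{S7}$$
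where $u'$ is an independent copy of $u$. We claim that, on a suitable event $\mathcal E$,
$$\sum_St^{|S|}\|F_S\|_{L^2(Q)}^2\le e^{CNt}\qquad(0\le t\le\lambda^2).\tag{S8}$$
In Case II, $F_S=\prod_{i\in S}(1-V_i^2)$ and the sum is $(1+2t)^n$, so (S8) always holds. Steps 2–4 treat Case I.

*Step 2: a transform of $F_S$.* For $s\in\mathbb R^n$ let $P_S(s)=E\{F_S\exp(s^TV-s^T\Sigma s/2)\}$. The exponential tilt shifts $\mathbf W$ by $Ks$ and $\epsilon$ by $s$. Integrating over $\epsilon$ and using $K_{ii}=k_i$,
$$P_S(s)=E\prod_{i\in S}\big[\{W_i+(Ks)_i\}s_i-k_is_i^2\big]=E\prod_{i\in S}s_i\{W_i+(K^\circ s)_i\}.\tag{S9}$$
The removal of the diagonal here is the cancellation between true and apparent heteroscedasticity. We extend the polynomial $P_S$ to $\mathbb C^n$.

Let $\zeta$ be a standard complex Gaussian vector. Its monomials are orthogonal, with $E|\zeta^a|^2=a!$ for each multi-index $a$. If $F_S$ has coefficients $f_a$ in the orthonormal Hermite basis of $\Sigma^{-1/2}V$, then $P_S(s)=\sum_af_a(\Sigma^{1/2}s)^a/\sqrt{a!}$. This gives the isometry of Bargmann (1961), which is the equality in
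$$\|F_S\|^2_{L^2(Q)}=E|P_S(\Sigma^{-1/2}\zeta)|^2\le E|P_S(\zeta)|^2.\tag{S10}$$
For the inequality, use $\Sigma\succeq I$ to write $\zeta$ in law as $\Sigma^{-1/2}\zeta'+(I-\Sigma^{-1})^{1/2}\zeta''$, with independent copies $\zeta',\zeta''$. The mean of $P_S$ over $\zeta''$ is $P_S(\Sigma^{-1/2}\zeta')$, so Jensen's inequality applies.

*Step 3: summing over $S$.* By (S9), $P_S(s)$ is the coefficient of $\prod_{i\in S}y_i$ in
$$E\exp\Big[\sum_iy_is_i\{W_i+(K^\circ s)_i\}\Big]=\exp\Big(\sum_{i,j}y_is_iK^\circ_{ij}s_j+\frac12\sum_{i,j}y_iy_js_iK_{ij}s_j\Big).$$
Deleting the terms containing $y_i^2$ from the exponent does not change that coefficient. So $P_S(s)$ is also the coefficient of $\prod_{i\in S}y_i$ in $\exp(s^T\Delta_ys/2)$, where
$$(\Delta_y)_{ij}=K^\circ_{ij}\,(y_i+y_j+y_iy_j).$$
Let the $y_i$ be independent and uniform on the complex circle of radius $\sqrt t\le1$. Parseval's identity in $y$ and (S10) yield
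$$\sum_St^{|S|}\|F_S\|^2_{L^2(Q)}\le E_yE_\zeta\exp\{\mathrm{Re}(\zeta^T\Delta_y\zeta)\}.$$

The matrix $\Delta_y$ is complex symmetric. By Takagi's factorization it equals $O^T\mathrm{diag}(\sigma_i)O$, where $O$ is unitary and the $\sigma_i$ are its singular values. If all $\sigma_i^2\le1/2$, the inner expectation is
$$\prod_i(1-\sigma_i^2)^{-1/2}\le\exp(\|\Delta_y\|_F^2).$$
In both the operator and Frobenius norms, $\Delta_y$ is at most $2\sqrt t+t\le3\sqrt t$ times as large as $K^\circ$. Hence
$$\sum_St^{|S|}\|F_S\|^2_{L^2(Q)}\le\exp(9t\|K^\circ\|_F^2)\quad\text{whenever }t\|K^\circ\|^2\le1/18.\tag{S11}$$

*Step 4: the event $\mathcal E$.* We have $\|K\|=\|\sum_i\Phi(\boldsymbol Z_i)\Phi(\boldsymbol Z_i)^T\|$ and $n\le D\le n^{2d}$. So (S2) and (S4) give $E\|K^\circ\|\le C\log n$ and $E\|K^\circ\|_F^2\le CN$. By Markov's inequality,
$$\mathcal E=\{\|K^\circ\|\le C\log n,\ \|K^\circ\|_F^2\le CN\}$$
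has probability at least $19/20$ for a large enough $C$. Since $\lambda\log n=o(1)$, (S11) implies (S8) on $\mathcal E$.

*Step 5: averaging over $u,u'$.* Since $N\lambda^2\le C\nu^2$, (S7) and (S8) bound the second moment by $E\exp(C\nu^2|u^Tu'|)$. The variable $u^Tu'$ is an average of $m_1\ge m/2$ independent signs. This expectation is therefore at most both $e^{C\nu^2}$ and $2e^{C^2\nu^4/m}$. ∎

The last lemma turns a bound on a likelihood ratio into a bound on estimating an angle. Its gradient estimate is a standard form of the reverse logarithmic Sobolev inequality (Bakry and Ledoux, 2006), and we include the short argument.

**Lemma S4.** *Let $V$ have density $L$ with respect to a nondegenerate $Q=N(0,\Sigma)$. Let $\xi,\tilde Y\sim Q$, with $V,\xi,\tilde Y$ independent, and put $\tilde A=(V+\xi)/\sqrt2$. Let $P_\theta$ be the law of the rotation (S5) of $(\tilde A,\tilde Y)$. For every $\kappa\ge e$,*
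$$\mathrm{TV}(P_\theta,P_0)\le\int(L-\kappa)_+\,dQ+|\theta|\sqrt{\log\kappa}.$$

*Proof.* Multiplying all vectors by $\Sigma^{-1/2}$, we may assume $\Sigma=I$. The density of $\tilde A$ with respect to $Q$ is $a\mapsto E\,L\{(a+\xi)/\sqrt2\}$. Put $f=\min(L,\kappa)$ and $h(a)=Ef\{(a+\xi)/\sqrt2\}$. The nonnegative remainder $L-f$ contributes at most its mass to the total variation distance.

The function $h$ is smooth, with $0<h\le\kappa$ and $\int h\,dQ\le1$. Its gradient is $\nabla h(a)=E[\xi f\{(a+\xi)/\sqrt2\}]$. Apply Jensen's inequality under the law of $\xi$ reweighted by $f\{(a+\xi)/\sqrt2\}/h(a)$. For every vector $v$,
$$\exp\{v^T\nabla h(a)/h(a)\}\le\frac{\kappa}{h(a)}\,e^{\|v\|^2/2}.$$
Taking $v=\nabla h(a)/h(a)$ gives $\|\nabla h\|\le h\sqrt{2\log(\kappa/h)}$. The function $x\log(\kappa/x)$ is concave, and it is increasing on $[0,1]$. Cauchy–Schwarz and Jensen's inequality therefore give
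$$\int\|\nabla h\|\,dQ\le\Big\{2\int h\log(\kappa/h)\,dQ\Big\}^{1/2}\le\sqrt{2\log\kappa}.$$

The measure $Q\otimes Q$ is rotation invariant. With respect to it, the part of $P_\theta$ that comes from $f$ has density $h(a\cos\theta+y\sin\theta)$. The $\theta$-derivative of this density has $L^1$ norm
$$\iint|y^T\nabla h(a)|\,dQ(a)\,dQ(y)\le\sqrt{2\log\kappa}.$$
Integrating in $\theta$ and halving the $L^1$ distance proves the lemma. ∎

### S2.3 Completion of the proof

Let $\kappa=10e^{C\Lambda}$, with $C$ as in Lemma S3. Use $(x-\kappa)_+\le x^2/(4\kappa)$ on $\mathcal E$, and $E_0(L\mid\mathcal Z)=1$ off it. Lemmas S2 and S3 give, for large $n$,
$$E_0(L-\kappa)_+\le P(\mathcal E^c)+E_0|L-L^*|+\frac{2e^{C\Lambda}}{4\kappa}\le\frac18.$$

Given $\mathcal Z$ and after averaging over the prior, the vectors $(W'(\boldsymbol Z_i)+\varepsilon_i')_i$ and $(\tilde Y_i)_i$ have law $Q$. They are independent of each other and of $V$. Apply Lemma S4 conditionally on $\mathcal Z$ with $\theta_1=1/(8\sqrt{\log\kappa})$. The prior mixtures of the full data laws at $\theta=0$ and $\theta=\theta_1$ are then within total variation distance $1/4$.

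By (S3), conditioning the prior on $\|w\|^2,\|w'\|^2,\|w''\|^2\le4D$ changes each mixture by $o(1)$. By Lemma S1, we obtain two mixtures over $\mathcal M_d(\mu)$, with effects $0$ and $\tan\theta_1$, at distance at most $1/2$. Under one of them, any estimator errs by at least $\tan(\theta_1)/2$ with probability at least $1/4$. Finally,
$$\tan\theta_1\ge c(1+\Lambda)^{-1/2}\ge c\rho,$$
because $\Lambda^{-1/2}=\max(1/\nu,\sqrt m/\nu^2)$. ∎

## S3 Proof of Theorem 2

### S3.1 Reduction and notation

For the analysis only, add $1\{n_j(g)=0\}\{1-p_j(g)\}/p_j(g)$ to $r_j(g)$. This changes $\hat\beta$ with probability at most $6m(1-\pi_0)^{n'}\le Cm/n^2$. Bessel's inequality gives $\|G\|\le C$, so $\nu^2\le Cn$ and this probability is at most $Cm/\nu^4$. Since the loss is bounded, it suffices to analyze the modified estimator.

Work within one half of the sample. Define functions on $\{0,1,2\}$ by
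$$c_j(g)=g-EZ_j,\qquad e_j=p_jr_j-1,\qquad e_j'(g)=(g-\bar Z_j)\{1+e_j(g)\}-c_j(g),$$
and let $\bar e_j=\sum_gp_j(g)e_j(g)$. The pairs $(e_j,e_j')$ are independent across $j$, and
$$Ee_j=Ee_j'=0,\qquad E\|e_j\|_\infty^2+E\|e_j'\|_\infty^2\le C/n,\qquad E\bar e_j^2\le C/n^2.\tag{S12}$$

To verify this, note that a binomial$(n',p)$ count $X$ has $E\{(n'+1)/(X+1)\}=\{1-(1-p)^{n'+1}\}/p$. The modified $r_j$ is therefore exactly unbiased for $1/p_j$, and it is independent of $\bar Z_j$. Write $q_g=\{n_j(g)+1\}/(n'+1)$. When no count vanishes,
$$e_j(g)=\frac{p_j(g)-q_g}{q_g},\qquad \bar e_j=\sum_g\frac{\{p_j(g)-q_g\}^2}{q_g}-\frac2{n'+1}.$$
Outside an event of probability $Ce^{-cn}$, no count vanishes and all $q_g\ge\pi_0/2$. Also, $|e_j|\le Cn$ always. The second and fourth binomial moments now give (S12).

We regard kernels as operators on $L^2(P_{\boldsymbol Z})$, and functions as multiplication operators. Let $\mathsf E_k$ average over the $k$th coordinate, and put $\mathsf D_k=I-\mathsf E_k$. The orthogonal ANOVA decomposition gives the first inequality below, and the second follows from it by duality:
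$$\sum_k\|\mathsf D_kf\|_2^2\le d\|f\|_2^2,\qquad \Big\|\sum_k\mathsf D_kf_k\Big\|_2^2\le d\sum_k\|f_k\|_2^2\qquad(f,f_k\in\mathcal F_d).\tag{S13}$$

For a set $J$ of at most $d$ SNPs, let
$$\Pi_J=\sum_{S\cap J=\emptyset,\ |S|\le d-|J|}\ \prod_{k\in S}\mathsf D_k\prod_{k\notin S\cup J}\mathsf E_k.$$
This is an orthogonal projection of rank at most $Cm^{d-|J|}$, with range in $\mathcal F_d$. It commutes with every operator that acts only on coordinates in $J$. In particular, $\Pi_\emptyset$ projects onto $\mathcal F_d$.

Fix a unit vector $u\in\mathbb R^m$. Define $B_J=\sum_{j\notin J}u_jc_j\Pi_{J\cup\{j\}}$ for $|J|\le d-1$, and $B_J=0$ for $|J|=d$.

### S3.2 Lemmas

**Lemma S5.** *For $|J|\le d-1$,*
$$B_J=\Pi_J\Big(\sum_{j\notin J}u_jc_j\Big)\Pi_J,\qquad \|B_J\|\le C,\qquad \|B_J\|_F^2\le Cm^{d-1-|J|}.$$

*Proof.* For $j\notin J$ we have $\Pi_J=\Pi_{J\cup\{j\}}+\mathsf E_j\Pi'$. Here $\Pi'$ projects onto interactions of order exactly $d-|J|$ in the coordinates outside $J\cup\{j\}$. It commutes with $c_j$ and $\mathsf E_j$, and $\Pi'\Pi_{J\cup\{j\}}=0$. Since $\mathsf E_jc_j\mathsf E_j=0$, we get $\Pi_Jc_j\Pi_J=c_j\Pi_{J\cup\{j\}}$, which proves the identity.

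By Hölder's inequality and (S1),
$$|\langle f,B_Jf'\rangle|\le\Big\|\sum_{j\notin J}u_jc_j\Big\|_2\|\Pi_Jf\|_4\|\Pi_Jf'\|_4\le C\|f\|_2\|f'\|_2.$$

Finally, $c_j=\mathsf D_jc_j+\mathsf E_jc_j\mathsf D_j$ as operators. Therefore
$$B_J=\sum_{j\notin J}u_j\mathsf D_j\big(c_j\Pi_{J\cup\{j\}}\big)+\Big\{\sum_{j\notin J}u_j\mathsf D_j\big(c_j\mathsf E_j\Pi_{J\cup\{j\}}\big)\Big\}^*.$$
Each operator in round brackets has range in $\mathcal F_d$, norm at most $2$, and rank at most $Cm^{d-1-|J|}$. Applying the second inequality in (S13) to the images of an orthonormal basis gives the Frobenius bound. ∎

**Lemma S6.** *The modified statistics satisfy $E\hat G=G$ and $E\hat H=H$. Their covariance matrices have operator norm at most $C/N$.*

*Proof.* We treat $\hat H$; the proof for $\hat G$ is identical. Let $T=\sum_ju_jT_j$, which is symmetric.

On coordinate $k$, the kernel $\delta_k$ acts as multiplication by $1+e_k$, and $\delta_k-1$ acts as $\mathsf D_k+e_k$. Write $e_J=\prod_{k\in J}e_k$. Expanding (4) gives
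$$T=B_\emptyset+\sum_{1\le|J|\le d}\Xi_J,\qquad \Xi_J=e_JB_J+\sum_{j\in J}u_j\,e_j'\,e_{J\setminus\{j\}}\Pi_J.$$
Each $\Xi_J$ is linear in $(e_k,e_k')$ for every $k\in J$ and does not depend on the other pairs. By (S12), the $\Xi_J$ have mean zero and are mutually uncorrelated.

*Mean.* Since $\gamma,\Gamma\in\mathcal F_d$, Lemma S5 gives
$$E(u^T\hat H)=\sum_ju_jE(c_jAY)-\langle\gamma,B_\emptyset\Gamma\rangle=\sum_ju_jE\{c_j(AY-\gamma\Gamma)\}=u^TH.$$

*Bounds for $T$.* For $1\le r\le d$ we have $\sum_{|J|=r}\sum_{j\in J}u_j^2\le m^{r-1}$. Together with (S12) and Lemma S5, this gives
$$\sum_{|J|=r}E\|\Xi_J\|_F^2\le Cm^{d-1}/n^r.\tag{S14}$$
Consequently, for any fixed $f$,
$$E\|T\|_F^2\le Cm^{d-1},\qquad E\|Tf\|_2^2\le C(1+m^{d-1}/n)\|f\|_2^2.\tag{S15}$$

Next consider $\mathrm{Var}\langle\gamma,T\Gamma\rangle=\sum_JE\langle\gamma,\Xi_J\Gamma\rangle^2$. By (S14), the sets with $|J|\ge2$ contribute at most $Cm^{d-1}/n^2$. For singletons $J=\{k\}$, the terms $u_ke_k'\Pi_{\{k\}}$ contribute at most $C/n$ in total.

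The terms $e_kB_{\{k\}}$ occur only when $d\ge2$. As operators, $e_k=\bar e_k\mathsf E_k+\mathsf D_ke_k+\mathsf E_ke_k\mathsf D_k$, and $B_{\{k\}}$ commutes with $\mathsf D_k$. Therefore
$$|\langle\gamma,e_kB_{\{k\}}\Gamma\rangle|\le C|\bar e_k|+C\|e_k\|_\infty(\|\mathsf D_k\gamma\|_2+\|\mathsf D_k\Gamma\|_2).$$
By (S12) and (S13), the expected squares sum to at most $C(m/n^2+1/n)$. Thus, for every $d\ge1$,
$$\mathrm{Var}\langle\gamma,T\Gamma\rangle\le C/N.\tag{S16}$$

*Variance.* The first term of (5), contracted with $u$, has variance at most $C/n$ by (S1) and the moment assumption.

Given the first two parts of the half-sample, the second term is a U-statistic with mean $\langle\gamma,T\Gamma\rangle$. Hoeffding's decomposition bounds its conditional variance by
$$\frac Cn\Big[E\{A^2(T\Gamma)^2\}+E\{Y^2(T\gamma)^2\}\Big]+\frac C{n^2}E\{A_1^2Y_2^2\,T(\boldsymbol Z_1,\boldsymbol Z_2)^2\},$$
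with $T$ held fixed in the expectations. By (4), $T\gamma$ and $T\Gamma$ lie in $\mathcal F_d$, and the kernel has order at most $2d$ in its $2m$ arguments. Cauchy–Schwarz and (S1) bound the display by
$$\frac Cn\big(\|T\gamma\|_2^2+\|T\Gamma\|_2^2\big)+\frac C{n^2}\|T\|_F^2.$$
Its expectation is at most $C/N$ by (S15). Adding (S16) gives $\mathrm{Var}(u^T\hat H)\le C/N$. ∎

### S3.3 Completion of the proof

By Lemma S6, $E\|\hat G^{(1)}\|^2\le\|G\|^2+Cm/N$. The halves are independent and $H=\beta G$. Hence both
$$\hat G^{(1)T}(\hat H^{(2)}-\beta\hat G^{(2)})$$
and
$$\hat G^{(1)T}\hat G^{(2)}-\|G\|^2=\hat G^{(1)T}(\hat G^{(2)}-G)+G^T(\hat G^{(1)}-G)$$
have second moment at most $v:=C(\|G\|^2/N+m/N^2)$.

The event that the denominator of (6) is at least $\|G\|^2/2$ contributes at most $4v/\|G\|^4$ to the mean squared error. Its complement has probability at most $4v/\|G\|^4$, and the squared error never exceeds $4$. Since $N\|G\|^2\ge\nu^2$,
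$$E(\hat\beta-\beta)^2\le\min\{4,\ C(\nu^{-2}+m\nu^{-4})\}\le C\rho^2.\qquad∎$$

## S4 Proof of Theorem 3

Use $\Phi$, $k$ and $K$ as defined in Section S1. Since $m\ge2d$ and $d\ge2$, we have $D\ge\lfloor m/2\rfloor\ge m/3$ and $D\asymp m^{d-1}$. Let $\lambda=\mu/\{\sqrt n\,\mathrm{sd}(Z_1)\}$. It can be made as small as needed through the constant in $\mu^2\le cn$.

Under $P_0$, let
$$(A,Y)^T\mid\boldsymbol Z\sim N(0,\Sigma_0),\qquad \Sigma_0=\mathrm{diag}(1+\lambda x_1k,\ 1).$$
Then (1) holds with zero effect and $\gamma=\alpha=0$. The variable $x_1$ is centered and independent of the other SNPs, and $Ek=1$. Hence $G=(\mu/\sqrt n,0,\dots,0)^T$.

For $w\in\mathbb R^D$ put $W=w^T\Phi$ and $v=\sqrt{\beta\lambda}\,(1,\ \beta-x_1)^T$. Under $P_w$, let
$$(A,Y)^T\mid\boldsymbol Z\sim N\big(Wv,\ \Sigma_0-k\,vv^T\big).$$
Both covariance matrices equal $I+O(\lambda)$ uniformly in $\boldsymbol z$. Under $P_w$,
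$$\mathrm{Var}(A\mid\boldsymbol Z)=1+\lambda k(x_1-\beta),\qquad \mathrm{Cov}(A,Y-\beta A\mid\boldsymbol Z)=-\beta,$$
and $\mathrm{Var}(Y-\beta A\mid\boldsymbol Z)=1+\beta^2+O(\lambda)$. We can therefore realize $P_w$ as
$$A=\sqrt{\beta\lambda}\,W+\frac{\sqrt3}2U+\epsilon_A,\qquad Y=\beta A-\sqrt{\beta\lambda}\,x_1W-\frac{2\beta}{\sqrt3}U+\epsilon_Y.$$
Given $\boldsymbol Z$, the variables $U,\epsilon_A,\epsilon_Y$ are independent centered normals. Their variances are $1$, $1/4+O(\lambda)$ and $1-\beta^2/3+O(\lambda)$, all positive. So (1) holds with effect $\beta$ and $\gamma,\alpha\in\mathcal F_d$. The first coordinate of $G$ is still $\mu/\sqrt n$. By (S1), $P_w\in\mathcal M_d(\mu)$ whenever $\|w\|^2\le4D$.

Now average over $w\sim N(0,I_D)$. Given the genotypes, the $2n$ trait values are centered Gaussian. The diagonal blocks of their covariance matrix are exactly $\Sigma_0(\boldsymbol Z_i)$, as under $P_0$. The off-diagonal blocks are $K_{ii'}\,v(\boldsymbol Z_i)v(\boldsymbol Z_{i'})^T$. After whitening by the covariance under $P_0$, the covariance is thus $I+F$ with $\|F\|_F\le C\beta\lambda\|K^\circ\|_F$.

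If $\|F\|_F\le1/2$, the Kullback–Leibler divergence of $N(0,I+F)$ from $N(0,I)$ is
$$\tfrac12\{\mathrm{tr}F-\log\det(I+F)\}\le\tfrac12\|F\|_F^2.$$
Pinsker's inequality then bounds the total variation distance by $2\|F\|_F$, and this bound is trivial when $\|F\|_F>1/2$. Averaging over the genotypes with (S4) gives the bound
$$C\beta\lambda\,n/\sqrt D\le C\beta\mu\sqrt{n/m^{d-1}}.$$

Let $\Pi$ be the law of $P_w$ conditional on $\|w\|^2\le4D$. By (S3), this conditioning adds at most $e^{-D/2}\le e^{-m/6}$ to the distance, which proves (7). ∎
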